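# When Definitions of Fairness Coincide under Constraints between Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier may be called fair because it ignores protected features (fairness through unawareness, FTU), because each decision has a prime-implicant explanation free of protected features (existential fairness), or because all such explanations are free of them (universal fairness). Cooper and Bousdira proved that the three definitions agree if no constraint links protected and unprotected features.

We replace this hypothesis by a necessary and sufficient condition, which we call transparency. Testing it is $\Pi_2^{\rm P}$-complete in general, and polynomial for binary constraints on boolean features. In contrast, deciding whether the constraints make just FTU and existential fairness agree is coNEXP-complete.

We also settle the complexity of testing fairness, answering a question of the same authors. Existential fairness is $\Sigma_3^{\rm P}$-complete for a decision and $\Pi_4^{\rm P}$-complete for a classifier. Universal fairness is $\Pi_3^{\rm P}$-complete for both. One ternary constraint between protected and unprotected features suffices for these lower bounds.

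## 1 Introduction

When a classifier takes decisions about people, it is natural to ask whether the reasons for these decisions involve a protected feature, such as gender. Formal explanations make this question precise. For independent features the answer is well understood: a classifier depends on a protected feature exactly when such a feature occurs in a minimal sufficient reason for some decision (Darwiche and Hirth [3]; see also [4]).

In practice, features are related by constraints. These change what counts as a sufficient reason [5] and allow unprotected features to act as proxies [6]. They also allow one minimal reason to be logically stronger than another. Cooper and Amgoud [2] therefore retain only the reasons that cover a maximal set of instances, and show that testing this maximality is $\Pi_2^{\rm P}$-complete.

Cooper and Bousdira [1] used these explanations to define existential and universal fairness, and compared both with FTU. Their main theorem [1, Theorem 1] states that the three notions coincide if no constraint links protected and unprotected features. They also give a condition, looseness, which suffices for FTU to imply existential fairness. Neither hypothesis is necessary, as one of their own constraints shows.

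**Example 1.** Take a protected feature $m$ (on maternity leave), an unprotected feature $e$ (employed) and the constraint $m\to e$. Neither result of [1] applies. Yet a classifier satisfying FTU is a function of $e$, and none of its prime-implicant explanations mentions $m$. Indeed, whenever $m=1$ is a sufficient reason, $e=1$ is a more general one.

A small change to the constraint destroys this property.

**Example 2.** Suppose that leave is also open to the self-employed ($s$), so that the constraint becomes $m\to e\lor s$. The classifier $e\lor s$ ignores $m$. But $m=1$ is a sufficient reason for a positive decision, and no other sufficient reason subsumes it. So the classifier is not universally fair.

Our main result, Theorem 1, identifies exactly the constraints under which the three notions coincide for all classifiers. It holds over arbitrary domains and for any number of classes.

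When the notions differ, fairness has to be tested directly. Four upper bounds for this task are given in [1], where it is left open whether the existence of a fair or of an unfair explanation is $\Sigma_3^{\rm P}$-complete. Theorem 2 shows that all four bounds are tight.

Section 2 recalls the definitions and Section 3 restates them in terms of coverage. Section 4 contains the characterisation. Section 5 determines the complexity of testing fairness, and Section 6 that of testing the constraints. We discuss the results in Section 7 and conclude in Section 8.

## 2 Preliminaries

We work in the setting of [1]. A finite set of features is partitioned into protected features $\mathcal P$ and unprotected features $\mathcal N$. The set of instances satisfying the constraints $\mathcal C$ is written $X=\mathbb F[\mathcal C]$ and is assumed non-empty. A classifier is a function $\kappa:X\to\mathcal K$, where $\mathcal K$ contains at least two classes, 0 and 1.

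A *term* $t$ is a partial assignment, viewed as a set or a conjunction of literals. Its restrictions to $\mathcal P$ and $\mathcal N$ are $t_{\mathcal P}$ and $t_{\mathcal N}$. It is *fair* if $t=t_{\mathcal N}$ and *protected* if $t=t_{\mathcal P}$. Its *coverage* is
$$[t]=\{y\in X: t\subseteq y\},$$
and it is *feasible* if $[t]\ne\emptyset$. The two literals on a boolean feature $f$ are written $f$ and $\neg f$.

**Definition 1** ([1, 2]). A *weak abductive explanation* (weak AXp) of the decision at $x\in X$ is a term $t\subseteq x$ such that $\kappa$ is constant on $[t]$. An *AXp* is a subset-minimal weak AXp. An AXp $t$ is a *PI-explanation* if the decision has no AXp $t'$ with $[t]\subsetneq[t']$.

**Definition 2** ([1]). A decision is *existentially fair* if at least one of its PI-explanations is fair, and *universally fair* if all are. A classifier has either property if all its decisions do. It satisfies *FTU* (constrained FTU in [1]) if $\kappa(x)=\kappa(y)$ for all $x,y\in X$ with $x_{\mathcal N}=y_{\mathcal N}$.

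Every decision has a PI-explanation, and a fair one makes $x_{\mathcal N}$ a weak AXp. So, for any classifier,
$$\text{universal fairness}\ \Rightarrow\ \text{existential fairness}\ \Rightarrow\ \text{FTU}.\tag{1}$$

## 3 Fair Decisions and Prime Cubes

Under constraints, different terms may have the same coverage, so it is convenient to reason about coverages directly.

**Definition 3.** A *cube* is the coverage of a feasible term. It is *neutral* if it is the coverage of some fair term. It is *homogeneous* if $\kappa$ is constant on it, and *prime* if it is maximal among homogeneous cubes.

A non-empty intersection of two neutral cubes is clearly a neutral cube.

**Lemma 1.**

(a) Every homogeneous cube lies in a prime cube.

(b) A term $t\subseteq x$ is a PI-explanation of the decision at $x$ iff $[t]$ is prime and no proper subterm of $t$ has the same coverage.

(c) The decision at $x$ is existentially fair iff $x$ lies in a neutral prime cube.

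*Proof.* A cube containing $x$ is the coverage of a subterm of $x$. There are finitely many such cubes, which gives (a).

Every weak AXp contains an AXp, whose coverage is at least as large. Hence an AXp $t$ is a PI-explanation iff $[t]$ is prime. When $[t]$ is prime, a subterm of $t$ is a weak AXp iff it has coverage $[t]$. This proves (b).

For (c), a fair PI-explanation has a neutral prime coverage. Conversely, take a minimal fair term defining a neutral prime cube that contains $x$, and apply (b). ∎

The *shadow* of $Q\subseteq X$ is the set of instances that the unprotected features cannot distinguish from some member of $Q$:
$$\operatorname{sh}Q=\{y\in X:\exists z\in Q,\ z_{\mathcal N}=y_{\mathcal N}\}.$$
The following facts are immediate.

- **(S1)** $\operatorname{sh}[t]=\operatorname{sh}[t_{\mathcal P}]\cap[t_{\mathcal N}]$ for every term $t$.
- **(S2)** A neutral cube containing $Q$ contains $\operatorname{sh}Q$.
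- **(S3)** If $\kappa$ satisfies FTU and is constant on $Q$, it is constant on $\operatorname{sh}Q$. The indicator function of any shadow satisfies FTU.

## 4 Constraints under which Definitions of Fairness Coincide

In this section we determine when the implications in (1) can be reversed.

### 4.1 Transparent constraints

In Example 2, the protected literal $m$ has shadow $e\lor s$, which no fair term can express. There is a second way in which a protected feature can enter an explanation.

**Example 3** ([1, Example 10]). Let $p$ be protected and $a$ unprotected, with the constraint $p\equiv a$. Every cube is neutral. Nevertheless, the literal $p$ is a PI-explanation for the classifier $a$, since it describes the same cube as $a$.

We show that these are the only two obstacles.

**Definition 4.** The constraints $\mathcal C$ are *transparent* if

- **(T1)** $\operatorname{sh}[u]$ is a neutral cube for every feasible protected term $u$, and
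- **(T2)** $[t]=[t_{\mathcal N}]$ for every term $t$ whose coverage is a neutral cube.

Condition (T1) says that protected values restrict the unprotected features only by fixing some of them. Condition (T2) says that protected literals are redundant in every description of a neutral cube.

**Theorem 1.** *Universal fairness, existential fairness and FTU are equivalent for every classifier on $\mathbb F[\mathcal C]$ if and only if $\mathcal C$ is transparent.*

*Proof.* By (1), it suffices to show that $\mathcal C$ is transparent iff FTU implies universal fairness.

Suppose that $\mathcal C$ is transparent and that $\kappa$ satisfies FTU. Let $t$ be a PI-explanation of any decision. By (S1) and (T1), $\operatorname{sh}[t]$ is a neutral cube. It contains $[t]$, and it is homogeneous by (S3). Since $[t]$ is prime, $[t]=\operatorname{sh}[t]$. Thus $[t]$ is neutral, and (T2) gives $[t]=[t_{\mathcal N}]$. By Lemma 1(b), $t=t_{\mathcal N}$.

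Conversely, suppose that FTU implies universal fairness. Let $u$ be a feasible protected term and let $\kappa$ be the indicator function of $\operatorname{sh}[u]$. By (S3), $\kappa$ is universally fair. The cube $[u]$ is homogeneous, so it lies in a prime cube $R\subseteq\operatorname{sh}[u]$. A minimal term with coverage $R$ is a PI-explanation, and hence is fair. So $R$ is neutral, and (S2) gives $R=\operatorname{sh}[u]$. This proves (T1).

Now let $[t]$ be a neutral cube. Its indicator function satisfies FTU and has $[t]$ as a prime cube. A minimal subterm $t'\subseteq t$ with $[t']=[t]$ is a PI-explanation, and hence is fair. Then $t'\subseteq t_{\mathcal N}\subseteq t$, which proves (T2). ∎

The theorem of [1] is the special case in which $X$ is a product $X_{\mathcal P}\times X_{\mathcal N}$. There $\operatorname{sh}[u]=X$ for each feasible protected $u$, giving (T1). A cube $[t]$ has the form $A\times B$ with $[t_{\mathcal N}]=X_{\mathcal P}\times B$, and neutrality forces $A=X_{\mathcal P}$, giving (T2).

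Neither condition can be dropped. Example 3 satisfies (T1) but not (T2). Example 2 violates (T1) but satisfies (T2). Indeed, the only neutral cube on which $m$ is constant is $[\neg e\land\neg s]$, and every term defining it contains both $\neg e$ and $\neg s$.

### 4.2 Binary constraints between boolean features

Many natural constraints are implications between two literals. For these, transparency has a particularly simple form.

**Proposition 1.** *Suppose that all features are boolean and that each constraint involves at most two of them. Then (T1) holds. Moreover, $\mathcal C$ is transparent iff no protected feature that is non-constant on $X$ coincides on $X$ with an unprotected feature or its negation. This can be tested in polynomial time.*

*Proof.* We use a standard consequence of the closure of $X$ under coordinatewise majority [7]: a set of literals is satisfiable in $X$ if all its subsets of size at most two are. (In a minimal counter-example, pick three literals and, for each, an instance satisfying all the other literals. The majority of these instances satisfies the whole set.)

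Let $u$ be a feasible protected term, and let $r$ consist of the unprotected literals true throughout $[u]$. By (S2), $\operatorname{sh}[u]\subseteq[r]$. Let $y\in[r]$. If a literal $\ell\in y_{\mathcal N}$ were incompatible with a literal of $u$, we would have $\neg\ell\in r$, which is impossible. So $u\cup y_{\mathcal N}$ is feasible, that is, $y\in\operatorname{sh}[u]$. This proves (T1).

If a protected literal $\ell$ and an unprotected literal $\ell'$ satisfy $\emptyset\ne[\ell]=[\ell']\ne X$, then $t=\{\ell\}$ violates (T2).

Conversely, suppose that $t$ violates (T2), with $[t]=[r]$ and $r$ fair. A minimal subterm $t'$ of $t$ with the same coverage contains a protected literal $\ell$, and $[\ell]\neq X$ by minimality. Since $r\cup\{\neg\ell\}$ is unsatisfiable in $X$, some $\ell'\in r$ has $[\ell']\subseteq[\ell]$. In the same way, some $\ell''\in t'$ has $[\ell'']\subseteq[\ell']$. Minimality of $t'$ forces $\ell''=\ell$, so $[\ell]=[\ell']$.

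The resulting condition can be checked by polynomially many 2-SAT tests. ∎

### 4.3 FTU and existential fairness

Less is needed if we only want FTU to imply existential fairness.

**Proposition 2.** *Let $\kappa$ satisfy FTU and let $x\in X$. If $\operatorname{sh}[u]$ is a neutral cube for every protected term $u$ with $[x_{\mathcal N}]\subseteq[u]$, then the decision at $x$ is existentially fair. In particular, under (T1), FTU and existential fairness are equivalent.*

*Proof.* The homogeneous cube $[x_{\mathcal N}]$ lies in a prime cube $[t]$, and the hypothesis applies to $u=t_{\mathcal P}$. By (S1) and (S3), $\operatorname{sh}[t]$ is a neutral homogeneous cube containing $[t]$. It therefore equals $[t]$, and Lemma 1(c) applies. ∎

This generalises [1, Proposition 5]. The constraints are *loose* at $x$ if no protected literal has a coverage strictly containing $[x_{\mathcal N}]$. In that case each non-empty $u$ in Proposition 2 has $\operatorname{sh}[u]=[u]=[x_{\mathcal N}]$. The generalisation is strict: Example 1 satisfies (T1) but is not loose, since $[\neg e]\subsetneq[\neg m]$.

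With one protected feature we can give an exact criterion.

**Proposition 3.** *Suppose that $\mathcal P=\{p\}$. Some classifier satisfies FTU without being existentially fair iff there are an instance $x$ and a non-neutral cube $R\ni x$ such that $R$ contains every neutral cube $Q$ with $x\in Q\subseteq\operatorname{sh}R$.*

*Proof.* Given $x$ and $R$, take the indicator function of $\operatorname{sh}R$. Every neutral homogeneous cube containing $x$ is strictly contained in the homogeneous cube $R$, so none is prime.

Conversely, suppose that $\kappa$ satisfies FTU and that no prime cube containing $x$ is neutral. Each of these prime cubes then lies in $[p=x_p]$. Let $R=[r]\cap[p=x_p]$ be one of them, with $r$ fair. A neutral cube $Q$ with $x\in Q\subseteq\operatorname{sh}R$ lies in $[r]$. It is homogeneous by (S3), so it lies in a prime cube containing $x$, and hence in $[p=x_p]$. Thus $Q\subseteq R$. ∎

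We will see in Section 6.2 that a second protected feature makes this question much harder.

## 5 Exact Complexity of Testing Fairness

From now on features are boolean, and constraints and classifiers are given as boolean circuits. We use the classical fact that evaluating quantified boolean formulas with $k$ alternating blocks is $\Sigma_k^{\rm P}$-complete or $\Pi_k^{\rm P}$-complete, according to whether the first block is existential or universal [8].

### 5.1 A common construction

Let $\phi(\alpha,\beta,\gamma)$ be a formula on three non-empty blocks of variables. As is usual in hardness proofs for abduction [9], we represent a variable by one feature for each truth value. The features are $a_i^0,a_i^1$ for each $\alpha_i$, then $b_j^0,b_j^1$ for each $\beta_j$, then $c_l$ for each $\gamma_l$, and one more feature $s$.

Put $\neg\phi$ in negation normal form. Replace the literals $\alpha_i,\neg\alpha_i,\beta_j,\neg\beta_j$ by $a_i^1,a_i^0,b_j^1,b_j^0$ respectively, and each $\gamma_l$ by $c_l$. The resulting formula $\psi$ is monotone in the $a$- and $b$-features. Define
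$$\mathcal C_0=\{\,s\equiv b_j^0\land b_j^1\ \text{ for each } j\,\},\qquad \kappa_0=\bigwedge_i(a_i^0\lor a_i^1)\ \land\ (s\lor\psi).$$
For assignments $\alpha$ and $\beta$, write
$$a^\alpha=\bigwedge_i a_i^{\alpha_i},\qquad b^\beta=\bigwedge_j b_j^{\beta_j},\qquad Q_\alpha=[a^\alpha\land s].$$
Every $Q_\alpha$ contains the all-ones instance $\mathbf 1$.

**Lemma 2.** *The prime cubes of $\kappa_0$ contained in $[s]$ are exactly the cubes $Q_\alpha$ for which $\forall\beta\,\exists\gamma\ \phi(\alpha,\beta,\gamma)$ holds.*

*Proof.* On $[s]$, all $b$-features equal 1, the $a$- and $c$-features are free, and $\kappa_0=\bigwedge_i(a_i^0\lor a_i^1)$. So a prime cube $Q\subseteq[s]$ has the form $[v\land s]$, where $v$ is a term on the $a$- and $c$-features.

If $\kappa_0=0$ on $Q$, then $v$ contains $\neg a_i^0\land\neg a_i^1$ for some $i$. But then $[\neg a_i^0\land\neg a_i^1]$ is a strictly larger homogeneous cube. Hence $\kappa_0=1$ on $Q$, so $v$ contains some $a^\alpha$. Since $Q_\alpha$ is homogeneous, $Q=Q_\alpha$.

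It remains to decide when $Q_\alpha$ is prime. Let $[t]\supsetneq Q_\alpha$ be homogeneous. The literals of $t$ are among $s$, the $b_j^0$, the $b_j^1$ and those of $a^\alpha$. Homogeneity forces $a^\alpha\subseteq t$. Since the inclusion of cubes is strict, $t$ contains neither $s$ nor a pair $b_j^0,b_j^1$. Thus $[t]\supseteq[a^\alpha\land b^\beta]$ for some $\beta$. Each cube $[a^\alpha\land b^\beta]$ strictly contains $Q_\alpha$. So $Q_\alpha$ fails to be prime iff $\kappa_0=1$ throughout $[a^\alpha\land b^\beta]$ for some $\beta$.

For each $\gamma$, this last cube contains the instance with $c=\gamma$, $s=0$ and all remaining $a$- and $b$-features equal to 0. At this instance $\kappa_0=\neg\phi(\alpha,\beta,\gamma)$. By monotonicity, $\kappa_0=1$ on the whole cube iff $\forall\gamma\,\neg\phi(\alpha,\beta,\gamma)$. ∎

### 5.2 Completeness results

**Theorem 2.** *The four problems of testing fairness are complete for the following classes.*

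| | one decision | a classifier |
|---|---|---|
| existential fairness | $\Sigma_3^{\rm P}$ | $\Pi_4^{\rm P}$ |
| universal fairness | $\Pi_3^{\rm P}$ | $\Pi_3^{\rm P}$ |

*Hardness holds even if all constraints are Horn and of arity at most three, there is a single protected feature, it occurs in a single constraint, and $\kappa$ is a formula that does not mention it.*

*Proof.* The upper bounds are due to [1, Propositions 8 and 9]. They follow from Definition 2, because recognising a PI-explanation is in $\Pi_2^{\rm P}$: given an NP oracle, we can check any proposed weak AXp that is smaller or has a larger coverage. We prove the lower bounds.

**Universal fairness.** Consider $\Phi=\exists\alpha\,\forall\beta\,\exists\gamma\,\phi$. By adding a dummy variable, assume that $\beta_1$ does not occur in $\phi$. Use $\mathcal C_0$ and $\kappa_0$, write $p=b_1^0$ and $g=b_1^1$, and protect only $p$. These two features occur only in the constraint $s\equiv p\land g$, and not in $\kappa_0$.

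If $\Phi$ is true, some $Q_\alpha$ is prime by Lemma 2. The term $a^\alpha\land p\land g$ defines $Q_\alpha$, and none of its literals is redundant. It is therefore a PI-explanation of the decision at $\mathbf 1$, and it is not fair.

Conversely, let $t$ be a PI-explanation of any decision, and suppose that it contains a literal on $p$. Let $t^-$ be $t$ without its literals on $p$ and $g$. We exclude two cases.

- Suppose that $t$ contains $\neg p$ or $\neg g$. Then $[t]\subseteq[t^-\land\neg s]$, and the inclusion is strict since $p$ takes both values on the larger cube. Any instance of the larger cube can be moved into $[t]$ by changing only $p$ and $g$. So the larger cube is homogeneous, contradicting primality.
- Suppose that $t=t^-\land p$. Any instance of $[t^-]$ can be moved into $[t]$ by setting $p=1$ and $g=s$. So $t^-$ is a weak AXp, contradicting minimality.

Hence $t$ contains $p\land g$, so $[t]\subseteq[s]$, and $\Phi$ is true by Lemma 2. Thus the decision at $\mathbf 1$ is universally fair iff $\Phi$ is false, and the same holds for the whole classifier.

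**Existential fairness of a decision.** Start again from $\Phi$, with all features of Section 5.1 unprotected. Add new unprotected features $g,h$ and a new protected feature $p$, and let
$$\mathcal C_1=\mathcal C_0\cup\{\,p\equiv g\land h,\ \ s\to\neg g\,\},\qquad \kappa_1=\kappa_0\land\neg(g\land h).$$
Let $x^*$ extend $\mathbf 1$ by $g=h=p=0$. Then $\kappa_1(x^*)=1$. For a cube $Q$ of $\mathbb F[\mathcal C_0]$, let $\widehat Q$ be the cube of instances of $\mathbb F[\mathcal C_1]$ that have $p=0$ and extend a member of $Q$. Every instance of $\mathbb F[\mathcal C_0]$ can be extended by $g=h=p=0$, so $Q\subseteq Q'$ iff $\widehat Q\subseteq\widehat{Q'}$.

Let $[t]\ni x^*$ be homogeneous for $\kappa_1$. Let $Q$ be the cube of $\mathbb F[\mathcal C_0]$ defined by the literals of $t$ on the old features. Extending any member of $Q$ by zeros gives a member of $[t]$, so $\kappa_0=1$ on $Q$. Therefore $\widehat Q$ is homogeneous. It contains $[t]$, because $\kappa_1=1$ implies $p=0$. It follows that the prime cubes of $\kappa_1$ containing $x^*$ are exactly the cubes $\widehat Q$ with $Q\ni\mathbf 1$ prime for $\kappa_0$.

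If $Q\subseteq[s]$, the literal $\neg p$ is redundant in the definition of $\widehat Q$, so $\widehat Q$ is neutral. Otherwise take $y\in Q$ with $s=0$. The extensions of $y$ by $(g,h,p)=(1,0,0)$ and $(0,1,0)$ lie in $\widehat Q$. A fair term covering both also covers the extension by $(1,1,1)$, so $\widehat Q$ is not neutral. By Lemmas 1(c) and 2, the decision at $x^*$ is existentially fair iff $\Phi$ is true.

**Existential fairness of a classifier.** Consider $\Psi=\forall\omega\,\exists\alpha\,\forall\beta\,\exists\gamma\,\phi(\omega,\alpha,\beta,\gamma)$. Build $\mathcal C_1$ and $\kappa_1$ as above, replacing $\omega$ in $\psi$ by a vector $w$ of new features. Add a second vector $w'$ of the same length and two features $e,e'$. All these new features are unprotected and unconstrained.

Let $\tau$ be the term fixing the features of Section 5.1, together with $g$ and $h$, to their values in $x^*$. Define
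$$\kappa_2=\kappa_1\ \land\ (w=w')\ \land\ \big(e\to(\neg g\land\neg\tau)\big)\ \land\ \big(e'\to(\neg h\land\neg\tau)\big).$$
We distinguish three kinds of instance $x$.

1. *$\kappa_2(x)=0$.* Let $[t]\ni x$ be prime. A literal $p$ in $t$ can be replaced by $g\land h$. Since $\kappa_2=0$ on $[p]$, deleting a literal $\neg p$ from $t$ preserves homogeneity, and hence preserves the coverage. So $[t]$ is neutral.

2. *$\kappa_2(x)=1$ and $x\notin[\tau]$.* At $x$ we have $g=0$ or $h=0$. Suppose that $g=0$; the other case is identical, with $h,e'$ in place of $g,e$. Then $x$ and the instance obtained by flipping $e$ form a homogeneous cube. Let $[t]$ be a prime cube containing it. Since $t$ does not mention $e$, setting $e=1$ in any member of $[t]$ gives an instance of class 1. Hence $g=0$ throughout $[t]$. A literal on $p$ in $t$ must then be $\neg p$, and it can be replaced by $\neg g$. So $[t]$ is neutral.

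3. *$\kappa_2(x)=1$ and $x\in[\tau]$.* These instances are exactly the extensions of $x^*$ by $w=w'=\omega$ and $e=e'=0$, one for each $\omega$. Flipping any one of the features in $w,w',e,e'$ gives class 0, so every weak AXp fixes them all. Once they are fixed, $\kappa_2$ is the classifier $\kappa_1$ built from $\phi(\omega,\cdot,\cdot,\cdot)$. So the decision is existentially fair iff $\exists\alpha\,\forall\beta\,\exists\gamma\,\phi(\omega,\alpha,\beta,\gamma)$.

Decisions of the first two kinds are always existentially fair. Therefore $\kappa_2$ is existentially fair iff $\Psi$ is true. ∎

In particular, the existence of a fair PI-explanation and the existence of an unfair one are both $\Sigma_3^{\rm P}$-complete, which answers the question in [1, Section 7].

## 6 Complexity of Testing the Constraints

We now consider problems whose input consists only of $\mathcal C$ and the partition of the features.

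### 6.1 Equivalence of all three definitions

The equivalence in Theorem 1 quantifies over doubly exponentially many classifiers. The characterisation brings it down to the second level of the polynomial hierarchy.

**Theorem 3.** *Testing transparency is $\Pi_2^{\rm P}$-complete, even with one protected feature.*

*Proof.* For a feasible term $t$, let $t^*$ consist of the unprotected literals true throughout $[t]$. It can be computed with an NP oracle, and $[t^*]$ is the smallest neutral cube containing $[t]$. A violation of (T1) is witnessed by a feasible protected term $u$ and an instance $y\in[u^*]$ such that $u\cup y_{\mathcal N}$ is infeasible. A violation of (T2) is witnessed by a feasible $t$ with $[t^*]=[t]\ne[t_{\mathcal N}]$. Both can be checked with an NP oracle, which proves membership.

For hardness, consider $\forall a\,\exists b\,\phi(a,b)$. Take unprotected features $a,b,g,h$, where $a$ and $b$ are vectors, and a protected feature $p$. Allow three types of instance:

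- *low:* $g=h=p=0$, $b=\mathbf 0$, and $a$ is arbitrary;
- *high:* $g=h=p=1$, $b=\mathbf 1$, and $a$ is arbitrary;
- *middle:* $g=1$, $h=0$, $\phi(a,b)$ holds, and $p$ is arbitrary.

Condition (T1) holds, since $\operatorname{sh}[p]=[g]$ and $\operatorname{sh}[\neg p]=[\neg h]$.

Suppose that $\phi(\alpha,\cdot)$ is unsatisfiable for some $\alpha$. Then $t=(a=\alpha)\land p$ has the same coverage as $(a=\alpha)\land h$, whereas $t_{\mathcal N}$ also covers a low instance. So (T2) fails.

Now suppose that $\forall a\,\exists b\,\phi$ holds. Let $[r\land p]$ be a neutral cube, with $r$ fair. By (S2) it contains no middle instance. So $r$ covers no middle instance, and it covers some high one. If $r$ also covered a low instance, it could mention only $a$-features, and would then cover a middle instance. Hence $[r]=[r\land p]$. The argument for $r\land\neg p$ is symmetric, so (T2) holds. ∎

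### 6.2 Equivalence of FTU and existential fairness

With one protected feature, Proposition 3 places this equivalence in $\Pi_3^{\rm P}$. A counter-example consists of $x$ and $R$, after which we quantify universally over $Q$. The remaining conditions can be checked with an NP oracle, since membership in $\operatorname{sh}R$ is decided by trying both values of $p$. The situation changes with two protected features.

**Theorem 4.** *Deciding whether every classifier on $\mathbb F[\mathcal C]$ that satisfies FTU is existentially fair is coNEXP-complete, even with two protected features.*

*Proof.* The explanations of the decision at $x$ depend only on the set of instances of class $\kappa(x)$. So a counter-example may be taken two-valued. Its truth table can be guessed and checked in exponential time, which proves membership.

For hardness we use Succinct 3-SAT, which is NEXP-complete [10] (see also [11]). The input is a circuit that maps $i\in\mathbb Z_{2^k}$, with $k\ge1$, to the $i$-th clause of a 3-CNF formula $\Gamma$. The question is whether $\Gamma$ is satisfiable. We build constraints that admit a counter-example iff it is.

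**Step 1: a graph with conflicts.** This step adapts the classical reduction to paths with forbidden pairs [12]. For $d\in\{1,2\}$, let $V_d$ contain a vertex $(i,j,d)$ for the $j$-th literal of each clause $i$. A vertex of $V_1$ and a vertex of $V_2$ form a *conflict* if their literals are complementary. The arcs are all $(i,j,1)\to(i,j,2)$, and all $(i,j,2)\to(i+1,j',1)$ whose endpoints are not in conflict. No arc is a conflict, and no two arcs join the same two vertices.

Call a set $W$ of vertices a *solution* if it is non-empty, contains no conflict, and contains an out-neighbour of each of its members. If $\Gamma$ is satisfiable, both copies of one true literal per clause form a solution. Conversely, by following arcs, we see that a solution contains both copies of some literal of every clause. No two of these literals are complementary, so $\Gamma$ is satisfiable.

**Step 2: the constraints.** A *point* is a set of at most two vertices that is not a conflict. Thus a point is $\emptyset$, a singleton or a pair. Let $S_d$ be the set of singletons from $V_d$. Let $E_d$ be the set of pairs $\{v,v'\}$ with $v\in V_d$ and $v\to v'$. The four sets $S_1,S_2,E_1,E_2$ are disjoint.

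Give the vertices binary names of equal length, whose first bit indicates $d$. Name a pair by the names of its vertices in lexicographic order, followed by two bits indicating membership in $E_1$ and $E_2$. A *test* is a boolean function of at most two bits of a name, so there are polynomially many tests. Given one name and at most two others, some test is true on the first and false on the others, and its negation does the opposite.

There is an unprotected feature $f_\delta$ for each test $\delta$ on vertex names, and an unprotected feature $g_\varepsilon$ for each test $\varepsilon$ on pair names. Their values at a point $z$ are
$$f_\delta(z)=\bigvee_{v\in z}\delta(v),\qquad g_\varepsilon(z)=\begin{cases}0&\text{if } z=\emptyset,\\ 1&\text{if } |z|=1,\\ \varepsilon(z)&\text{if } |z|=2.\end{cases}$$
(The $f_\delta$ form a superimposed code in the sense of [13].) For the two constant tests, $g_0$ indicates singletons and $g_1$ indicates non-empty points.

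The protected features are $p_1$ and $p_2$. An instance *lies over* $z$ if its unprotected features have the values above and, for $d=1,2$,
$$z\in S_d\cup\{\emptyset\}\Rightarrow p_d=1,\qquad z\in E_d\Rightarrow p_d=0.$$
In all other cases $p_d$ is free. Let $X$ consist of the instances lying over some point. The point can be recovered from $g_0$, $g_1$ and the one-bit tests. So a circuit recognising $X$ can be built in polynomial time, and the classifiers satisfying FTU are exactly the functions of the point.

**Step 3: the neutral cubes.** For a set $Z$ of points, let $\overline Z$ be the set of instances over $Z$. Call $Z$ *definable* if $\overline Z$ is a neutral cube. Every neutral cube arises in this way. We need four facts.

**(a)** *If $U$ is a set of at most two vertices, the set of points contained in $U$ is definable.* For each $v\notin U$, take a test $\delta$ that is true on $v$ and false on $U$, and impose $\neg f_\delta$.

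**(b)** *A fair term satisfied by $\emptyset$, $\{v\}$ and $\{v'\}$ is satisfied by $\{v,v'\}$, if this is a point.* Indeed, such a term can contain only literals $\neg f_\delta$.

**(c)** *The sets $S_d$ and $E_d$ are definable if non-empty.* Use $g_0\land f_\delta$ and $\neg g_0\land g_\varepsilon$ respectively, where the tests read the relevant indicator bit.

**(d)** *Every set of one or two points is definable.* There are three cases.

- For sets containing $\emptyset$ or consisting of singletons, use (a), adding a literal on $g_0$ if necessary.
- For one or two pairs, impose $\neg g_0$ and all positive literals $g_\varepsilon$ true on them.
- For a singleton $\{v\}$ and a pair $z$, first impose all positive literals $g_\varepsilon$ true on $z$. This leaves $z$ and the singletons. To exclude $\{u\}\neq\{v\}$, choose $v'\in z\setminus\{u\}$ and impose $f_\delta$, where $\delta$ is true on $v$ and $v'$ and false on $u$.

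**Step 4: a solution gives a counter-example.** Let $W$ be a solution and $M=\{\emptyset\}\cup\{\{v\}:v\in W\}$. Let $\kappa$ be the indicator function of $\overline M$, and let $x$ be the unique instance over $\emptyset$.

Since $W$ has no conflict and $M$ has no pair, (b) shows that a definable subset of $M$ containing $\emptyset$ has at most one singleton. So any neutral homogeneous cube $Q\ni x$ lies in $\overline{\{\emptyset,\{v\}\}}$ for some $v\in W$. Say $v\in V_d$ and $v\to v'$ with $v'\in W$.

By (a), the instances over subsets of $\{v,v'\}$ that have $p_d=1$ form a cube. This cube contains $Q$ and an instance over $\{v'\}$. It contains no instance over $\{v,v'\}\in E_d$, so it is homogeneous. Hence $Q$ is not prime, and the decision at $x$ is not existentially fair.

**Step 5: a counter-example gives a solution.** Suppose that $\kappa$ satisfies FTU and that $x$ lies in no neutral prime cube. Let $x$ lie over $z$, and let $M$ be the set of points of class $\kappa(x)$. If $Z$ is definable and $z\in Z\subseteq M$, then $\overline Z$ lies in a prime cube that is not neutral. Some protected feature is therefore constant on $\overline Z$. In other words,
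$$Z\subseteq S_d\cup\{\emptyset\}\quad\text{or}\quad Z\subseteq E_d,\qquad\text{for some }d.\tag{2}$$
By (d), we can apply (2) to $\{z,z'\}$ for every $z'\in M$. This leaves three cases.

*Case 1: $z\in E_d$ and $M\subseteq E_d$.* A prime cube $R\supseteq\overline{\{z\}}$ has the form $[r\land\neg p_d]$ with $r$ fair. Since $R\subseteq\overline{E_d}\subseteq[\neg p_d]$, we have $R=[r]\cap\overline{E_d}$. This is neutral by (c), a contradiction.

*Case 2: $z\in S_d$ and $M\subseteq S_d\cup\{\emptyset\}$.* A prime cube $R\supseteq\overline{\{z\}}$ has the form $[r\land p_d]$ with $r$ fair. If $\emptyset$ does not satisfy $r$, then $R=[r]\cap\overline{S_d}$, which is neutral by (c). So $\emptyset$ satisfies $r$. Suppose that another $z'\in S_d$ satisfies $r$. Then $z\cup z'$ is a point over which $p_d$ is free, and it satisfies $r$ by (b). This puts a pair in $M$, which is impossible. Therefore $R=\overline{\{\emptyset,z\}}$, which is neutral by (d), a contradiction.

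*Case 3: $z=\emptyset$ and $M$ contains no pair.* We show that $W=\{v:\{v\}\in M\}$ is a solution. It is non-empty, since otherwise $\{x\}$ would be a neutral prime cube. If it contained a conflict $\{v,v'\}$, then $\{\emptyset,\{v\},\{v'\}\}$ would be definable by (a), contradicting (2).

Finally, let $v\in W\cap V_d$. The neutral homogeneous cube $\overline{\{\emptyset,\{v\}\}}$ is not prime, so it lies strictly inside a prime cube $R=[r\land p_d]$ with $r$ fair. Then $R$ contains an instance over $\{v'\}$ for some $v'\in W\setminus\{v\}$. The pair $\{v,v'\}$ is a point, and it satisfies $r$ by (b). It is not in $M$, so no instance over it has $p_d=1$. Thus $\{v,v'\}\in E_d$, which means that $v\to v'$. ∎

## 7 Discussion

Constraints can be examined once, before any classifier is trained. If they are transparent, all three notions of fairness reduce to FTU, which can be checked by one call to a SAT solver [1, Proposition 10]. If they are not, the proof of Theorem 1 produces a two-valued classifier that ignores the protected features and still has an unfair explanation.

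Testing existential fairness of a classifier has a sharp threshold in the arity of boolean constraints. With binary constraints it is in coNP, by Propositions 1 and 2. With ternary Horn constraints it is $\Pi_4^{\rm P}$-complete, even for classifiers known to satisfy FTU.

Theorem 4 limits how far looseness can be improved. Proposition 2 gives a weaker sufficient condition, and Proposition 3 is exact for one protected feature. With two protected features, no exact condition can be tested in polynomial space unless PSPACE = NEXP. This statement concerns all classifiers, including those without a short description.

## 8 Conclusion

Transparency is necessary and sufficient for FTU, existential fairness and universal fairness to coincide, and it allows many constraints between protected and unprotected features. We determined the complexity of recognising it, of testing existential and universal fairness, and of deciding whether FTU implies existential fairness. We have not characterised the constraints under which existential and universal fairness agree with each other without necessarily agreeing with FTU, and we leave this question open.
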